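# Data Rate that the Actuator Must Return to an Encrypted Dynamic Controller with Rational Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the encrypted controller of Kim, Shim, and Han, the actuator re-encrypts the control input at every step and returns it to the controller. This paper asks how many bits have to be returned, and whether they have to be secret. Fix a minimal linear controller with rational matrices, and let $d$ be the least common denominator of its characteristic polynomial. The controller is to be reproduced on all bounded signals with accuracy $\eta\to0$, using additively homomorphic operations, a uniform sensor quantizer, and a constant integer output scale. It is shown that returning one of $d$ symbols per step suffices for a plaintext modulus of the optimal order $1/\eta$. With dither at the sensor, these symbols can be sent in the clear without informing a passive adversary about the plant. Conversely, every rate below $\log_2 d$ bits per step forces a modulus of at least $1/\eta^2$, up to a polylogarithmic factor, whatever the order of the implementation, its time variation, or the coding of the returned messages. Up to such a factor, this bound is attained at every positive rate.

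## I. Introduction

Homomorphic encryption lets a networked controller compute the control input without learning the signals it processes [1]. For dynamic controllers, the difficulty is that a non-integer state matrix lengthens the fractional part of the state at every step, and the controller cannot round an encrypted number. Kim, Shim, and Han [2] resolved this with a return link. The actuator rounds the decrypted output, encrypts it again, and sends it back, and an output injection then makes the state matrix an integer matrix.

Later work has used this link [3], [4] or tried to relieve it. Kim [5] observed that a rational controller needs only a constant scale factor when it is re-encrypted at every step, so that a modulus $O(1/\eta)$ gives accuracy $\eta$. The same paper re-encrypts intermittently, with rounded matrices and larger scale factors. The link can also be removed, by a time-varying approximation of higher order [6], by redesign for a known plant [7], by disclosing a residue signal [8], or by using two non-colluding servers [9]. However, these constructions do not tell how much of the returned ciphertext is needed, or what must be lost when less is returned.

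In this paper, we answer both questions for rational controllers, the class considered in [2]. Let $d$ be the least common denominator of the characteristic polynomial. Let $q^*(\eta,R)$ be the least modulus that achieves accuracy $\eta$ with $R$ returned bits per step, over all additively homomorphic implementations with a uniform quantizer and a constant integer scale. For a fixed minimal controller, we prove that

$$
\lim_{\eta\to0}\frac{\log q^*(\eta,R)}{\log(1/\eta)}=
\begin{cases}1,& R\ge\log d,\\ 2,& 0<R<\log d.\end{cases}
$$

Thus the word length doubles as soon as the rate falls below $\log d$, and there is no gradual trade-off. In terms of the poles $\lambda_i$ of the controller, the threshold is

$$
\log d=\sum_{\mathfrak p\ \mathrm{prime}}\ \sum_i\log\max\{1,|\lambda_i|_{\mathfrak p}\}.\tag{1}
$$

This is the expression in the classical data-rate theorem [10], with the $\mathfrak p$-adic absolute values in place of the usual one. It is known in ergodic theory as the $\mathfrak p$-adic part of Yuzvinskii's entropy formula [11].

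Another contribution is that the threshold is attained without any encryption at the actuator. For a single output, the actuator returns the last base-$d$ digit of the decrypted value. The controller subtracts this digit and divides by $d$ modulo $q$. It remains time-invariant and keeps its order, and its matrices are stored unencrypted. Division after removing a masked remainder is a standard tool of multi-party computation [12], used for control in [9]. What is added here is that $d$ symbols suffice for any number of outputs, and that dither in the measurement masks them perfectly in closed loop, with no separate mask to transmit.

Section II formulates the problem. Section III gives the construction, its secrecy, and the matching bounds. Section IV gives examples, and Section V concludes.

*Notation:* Logarithms are to base 2. Rounding is denoted by $\lceil\cdot\rfloor$, the (induced) infinity norm by $\|\cdot\|$, and stacking by $\mathrm{col}\{\cdot\}$ or $[\,\cdot\,;\,\cdot\,]$. The remainder $a\bmod d$ lies in $\{0,\dots,d-1\}$. Ciphertexts are written in bold. Constants, including those in $O(\cdot)$, never depend on $\eta$ or on time.

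## II. Preliminaries and Problem Formulation

### A. Homomorphic Encryption

We use a cryptosystem with plaintexts modulo $q$, whose decryption takes values in $[-q/2,q/2)$ and which has the following properties.

- **H1:** $\mathsf{Dec}(\mathsf{Enc}(v))\equiv v+e \pmod q$ with a bounded integer error $e$. The cryptosystem is *exact* if $e=0$.
- **H2:** Ciphertexts can be added and multiplied by integers, and $\mathsf{Dec}$ is linear modulo $q$ for these operations.
- **H3:** A known integer can be added to a ciphertext without further error.

The Paillier cryptosystem [13] is an exact example. Encryption based on Learning With Errors (LWE) [14] is an inexact one, with ciphertexts $[\mathsf b;\mathsf a]$ and $\mathsf{Dec}([\mathsf b;\mathsf a])\equiv\mathsf b+\mathsf{sk}\cdot\mathsf a$.

### B. Problem Formulation

Consider the controller

$$
\begin{aligned}
x(t+1)&=Fx(t)+Gy(t)+e_x(t),\qquad x(0)=0,\\
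u(t)&=Hx(t)+Jy(t)+e_u(t),
\end{aligned}\tag{2}
$$

with $x(t)\in\mathbb R^n$, $n\ge1$, $y(t)\in\mathbb R^p$, and $u(t)\in\mathbb R^m$. A reference, if present, is part of $y$. The perturbations $e_x,e_u$ represent the implementation error. Throughout, the matrices are rational, and (2) is controllable and observable. Write

$$
\chi(\lambda)=\det(\lambda I-F),\qquad K(\lambda)=H(\lambda I-F)^{-1}G+J,
$$

and let $d$ be the least positive integer such that $d\chi$ has integer coefficients.

**Definition 1.** An *implementation* has positive integer parameters $q,M,s$ and finite alphabets $\mathcal W_0,\mathcal W_1,\dots$, and operates as follows.

- The sensor provides $\bar y(t)=\lceil My(t)\rfloor+\nu(t)$. The integer vector $\nu(t)$ accounts for dither and encryption errors, and its norm is at most a fixed constant $\bar\nu$.
- The decrypted output $\bar u(t)\in\mathbb Z^m$ has entries in $[-q/2,q/2)$ and satisfies
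$$
\bar u(t)\equiv c_t+\sum_{\tau=0}^tA_{t,\tau}\,\bar y(\tau)\pmod q,\tag{3}
$$
where the integer coefficients $c_t,A_{t,\tau}$ are arbitrary functions of the returned messages $w(0),\dots,w(t-1)$.
- The actuator applies $u(t)=\bar u(t)/(sM)$. It returns a message $w(t)\in\mathcal W_t$, which may be any function of $\bar y(0),\dots,\bar y(t)$.

The *rate* of the implementation is $\limsup_{h\to\infty}\frac1h\sum_{t<h}\log|\mathcal W_t|$.

Equation (3) allows everything that can be computed with H2 and H3, using unlimited memory and time-varying coefficients. It also allows multiplication by encrypted constants, when that introduces no error. If $w(t)$ is sent encrypted, only its plaintext counts toward the rate. Products of two encrypted measurements, and bootstrapping, are outside the model.

**Definition 2.** An implementation has *accuracy* $\eta$ if, for all sequences $y$ and $\nu$, there is a sequence $x$ with $x(0)=0$ for which the perturbations defined by (2) satisfy the following. For each $t$, if $\|y(\tau)\|\le1$ and $\|x(\tau)\|\le1$ for all $\tau\le t$, then $\|e_x(t)\|\le\eta$ and $\|e_u(t)\|\le\eta$.

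This is the property from which [2] derives closed-loop performance for an infinite time horizon, by stability with respect to perturbations. The bound 1 is a choice of units.

The problem is to find $q^*(\eta,R)$, the least modulus of an implementation with accuracy $\eta$ and rate at most $R$.

## III. Main Result

We first construct an implementation of rate $\log d$ and show that its messages can be public. Then we prove that no smaller rate admits a comparable modulus.

### A. Controller with a Returned Digit

The following lemma refines the conversions of [2] and [5] by keeping track of denominators.

**Lemma 1.** There exist positive integers $\sigma,d_1,\dots,d_m$ with $d_1\cdots d_m=d$, an invertible rational matrix $T$, and integer matrices $F',G',H',J',P'$ such that

$$
\begin{aligned}
TFT^{-1}&=F'+P'D^{-1}H', & SHT^{-1}&=H',\\
TG&=G'+P'D^{-1}J', & SJ&=J',
\end{aligned}
$$

where $D=\mathrm{diag}(d_1,\dots,d_m)$ and $S=\mathrm{diag}(\sigma,\sigma^2,\dots,\sigma^m)$. Moreover, the polynomial matrix $\sigma\chi K$ has integer coefficients.

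*Proof:* Let $\mathcal V_i\subset\mathbb Q^n$ be the unobservable subspace of the first $i$ outputs. These subspaces are $F$-invariant and decrease from $\mathcal V_0=\mathbb Q^n$ to $\mathcal V_m=0$. In a rational basis adapted to them, $F$ and $H$ are block lower triangular. Their $i$-th diagonal blocks $(F_{ii},H_{ii})$ form an observable single-output pair on $\mathcal V_{i-1}/\mathcal V_i$.

Put each pair in observable canonical form. Then $H_{ii}=[0,\dots,0,1]$ and $F_{ii}-P_iH_{ii}$ is a shift matrix, where the column $-P_i$ lists the non-leading coefficients of $\chi_i(\lambda)=\det(\lambda I-F_{ii})$. Let $d_i$ be the least common denominator of $P_i$, with $d_i=1$ for an empty block. Each $d_i\chi_i$ is primitive, so Gauss's lemma gives $\prod_i d_i=d$.

Work in this basis. Let $P\in\mathbb Q^{n\times m}$ have $P_i$ in block $i$ of column $i$, and zeros elsewhere. Then $F-PH$ and $H$ are block lower triangular with integer diagonal blocks. Let $\sigma$ be a common denominator of $F-PH$, $G-PJ$, $H$, $J$, and $\chi K$, and let $T$ multiply block $i$ by $\sigma^i$.

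In $F'=T(F-PH)T^{-1}$ and $H'=SHT^{-1}$, block $(i,j)$ is multiplied by $\sigma^{i-j}$, so both are integer matrices. So are $G'=T(G-PJ)$, $J'=SJ$, and $P'=PD$. The identities follow from $TP=PS$. ∎

Consider now the following system over the integers, with $z(0)=0$:

$$
\begin{aligned}
\tilde u(t)&=H'z(t)+J'\bar y(t),\qquad w(t)=\mathrm{col}\{\tilde u_i(t)\bmod d_i\}_{i=1}^m,\\
z(t+1)&=F'z(t)+G'\bar y(t)+P'D^{-1}\big(\tilde u(t)-w(t)\big).
\end{aligned}\tag{4}
$$

The division by $D$ leaves no remainder. If $q$ is coprime to $d$, it can therefore be carried out by an integer matrix $D_q$ with $D_qD\equiv I\pmod q$. Let $s=\sigma^m$, and let $\mathbf y(t)$ be the sensor's ciphertext, which decrypts to $\bar y(t)$ modulo $q$. The proposed controller is

$$
\begin{aligned}
\tilde{\mathbf u}(t)&=H'\mathbf z(t)+J'\mathbf y(t),\qquad \mathbf u(t)=sS^{-1}\tilde{\mathbf u}(t),\\
\mathbf z(t+1)&=F'\mathbf z(t)+G'\mathbf y(t)+P'D_q\big(\tilde{\mathbf u}(t)-w(t)\big),
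\end{aligned}\tag{5}
$$

with $\mathsf{Dec}(\mathbf z(0))=0$. The actuator computes

$$
\bar u(t)=\mathsf{Dec}(\mathbf u(t)),\qquad w_i(t)=\lfloor \bar u_i(t)/\sigma^{m-i}\rfloor\bmod d_i.\tag{6}
$$

**Theorem 1.** There is a constant $C$ such that the following holds for $0<\eta\le1$. If $M\ge C/\eta$, and $q>2sM(\|H\|+\|J\|+1)$ is coprime to $d$, then (5) with (6) is an implementation with accuracy $\eta$ and rate $\log d$.

*Proof:* The form (3) follows from H2 and H3, and $w(t)$ has $d$ possible values. Let $z$ solve (4), and put $x=T^{-1}z/M$. By Lemma 1,

$$
x(t+1)=Fx(t)+G\frac{\bar y(t)}M-\frac{T^{-1}P'D^{-1}w(t)}M,\qquad
\frac{S^{-1}\tilde u(t)}M=Hx(t)+J\frac{\bar y(t)}M.
$$

We have $\|\bar y/M-y\|\le(\bar\nu+1/2)/M$ and $\|D^{-1}w\|<1$. For large $C$, these equations are therefore (2) with perturbations at most $\eta$.

It remains to show that (5) follows (4) while $\|x\|,\|y\|\le1$. Suppose that $\mathsf{Dec}(\mathbf z(t))\equiv z(t)$. Since $\|sS^{-1}\tilde u(t)\|\le sM(\|H\|+\|J\|+\eta)<q/2$, we get $\bar u(t)=sS^{-1}\tilde u(t)$. Hence (6) returns the message of (4). Finally, $D_q(\tilde u-w)\equiv D^{-1}(\tilde u-w)$, which gives $\mathsf{Dec}(\mathbf z(t+1))\equiv z(t+1)$. ∎

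### B. Secrecy of the Returned Digits

The message $w(t)$ depends on the whole history of measurements, and these depend on earlier dither through the plant. The following invariance deals with both effects. Write $d\chi(\lambda)=\sum_{j=0}^n\beta_j\lambda^{n-j}$, so that $\beta_0=d$. For a sequence $e(t)\in\mathbb Z^p$ that vanishes for $t<0$, define

$$
(Be)(t)=\sum_{j=0}^n\beta_j\,e(t-j).
$$

**Lemma 2.** Replacing $\bar y$ by $\bar y+Be$ in (4) leaves $w$ unchanged. It changes $\tilde u(t)$ by $\tilde u^e(t)=\sum_{j=0}^nQ_je(t-j)$, where $\sum_jQ_j\lambda^{n-j}=d\chi(\lambda)SK(\lambda)$.

*Proof:* With $w$ set to zero, (4) is a linear system with transfer matrix $SK$, so its response to $Be$ is $\tilde u^e$. By Lemma 1, every entry of $Q_j$ is an integer multiple of $d$. This response is thus a solution $(z^e,\tilde u^e)$ of (4) itself, with all messages zero. Adding it to another solution of (4) changes no remainder. ∎

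By a *plant* we mean any system that produces $y(t)$ from $u(0),\dots,u(t-1)$ and its own randomness. The adversary is passive and sees the ciphertexts and the messages.

**Theorem 2.** In Theorem 1, let the cryptosystem be exact, and let the vectors $\nu(t)$ be independent and uniform on $\{0,\dots,d-1\}^p$. Consider plants for which the closed loop keeps $\|y(t)\|,\|x(t)\|\le1$.

1. For every horizon $h$, the distribution of $w(0),\dots,w(h-1)$ is the same for all such plants.
2. Suppose that the cryptosystem is secure against chosen-plaintext attacks, that $h$ is polynomial in the security parameter, and that the plant can be simulated efficiently. Then $\{\mathbf y(t),w(t)\}_{t<h}$ is computationally indistinguishable from encryptions of zero together with an independent sample of that distribution.

*Proof:* 1) On the horizon $h$, the operator $B$ is a triangular integer matrix with diagonal entries $d$. Hence $B\mathbb Z^{ph}$ has $d^{ph}$ cosets in $\mathbb Z^{ph}$.

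Fix the randomness of the plant. Then $\lceil My(t)\rfloor$ is a function of $\bar y(0),\dots,\bar y(t-1)$. Take two different dither sequences. At the first time they differ, the resulting sequences $\bar y$ also differ for the first time, by a nonzero vector of norm less than $d$. But the first nonzero term of an element of $B\mathbb Z^{ph}$ is a multiple of $d$.

So the $d^{ph}$ equally likely dither sequences lead to different cosets, and the coset of $\bar y$ is uniform. By Lemma 2, the messages are a fixed function of this coset.

2) Simulate the plant and (4) in the clear. Submit each $\bar y(t)$ to an oracle that either always encrypts the submitted value or always encrypts zero, and output its answers together with $w$. The two cases produce the two distributions in the statement. Distinguishing them would therefore break chosen-plaintext security. ∎

For LWE, the messages should not depend on the encryption errors. This is arranged by passing the errors through $B$. Let $e(t)$ be independent LWE errors with $\|e(t)\|\le\bar e$, and choose an integer $\mu>2\bar e\sum_j\|sS^{-1}Q_j\|$. For each component of $\bar y(t)$, the sensor draws a uniform $\mathsf a$ and sends $[\mathsf b;\mathsf a]$ with

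$$
\mathsf b\equiv-\mathsf{sk}\cdot\mathsf a+\mu\,\bar y_i(t)+(Be)_i(t)\pmod q.
$$

The controller uses $\mu w(t)$ in place of $w(t)$, and the actuator takes $\bar u(t)=\lceil\mathsf{Dec}(\mathbf u(t))/\mu\rfloor$.

**Proposition 1.** Let $q>2\mu sM(\|H\|+\|J\|+2)$ be coprime to $d$. While $\|x\|,\|y\|\le1$, this scheme produces the same $u$ and $w$ as the exact one. With the dither of Theorem 2, both conclusions of that theorem hold, the second under the decisional LWE assumption.

*Proof:* Suppose that $\mathsf{Dec}(\mathbf z(t))\equiv\mu z(t)+z^e(t)$. Then $\mathsf{Dec}(\mathbf u(t))=sS^{-1}(\mu\tilde u(t)+\tilde u^e(t))$. The second term has norm less than $\mu/2$, so rounding removes it. Since $\tilde u^e(t)$ is a multiple of $d$, the division in (5) is again exact, and the congruence holds at $t+1$.

The operator $B$ is causal and invertible modulo $q$. Applied to a stream of LWE samples, it gives the masks $[-\mathsf{sk}\cdot\mathsf a+Be;\mathsf a]$ with uniform $\mathsf a$. Applied to a uniform stream, it gives a uniform stream. The masks are therefore pseudorandom. As the simulated loop does not depend on $e$, the proof of Theorem 2 applies. ∎

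### C. Lower Bound on the Modulus

We now consider an arbitrary implementation and set $\nu=0$. On inputs that produce the same messages, the output is a single affine function modulo $q$. We show that such a function can be accurate on only a fraction of about $d^{-h}$ of suitable test inputs of length $h$, unless $s$ is nearly $1/\eta$. Three lemmas are needed.

**Lemma 3.** There is $c_0>0$ such that, for small $\eta$, every implementation with accuracy $\eta$ has $M\ge c_0/\eta$ and $q\ge c_0sM$.

*Proof:* By minimality, $HF^jGv\ne0$ for some $j<n$ and some coordinate vector $v$. Apply $y(0)=\theta v$, followed by zeros. There is a constant $\theta_0>0$ such that, for $0\le\theta\le\theta_0$ and small $\eta$, the bounds of Definition 2 hold up to time $n$. Then $u(j+1)=\theta HF^jGv+O(\eta)$.

The values $\theta=0$ and $\theta=\min\{\theta_0,1/(3M)\}$ give the same $\bar y$, hence the same output. So $1/M=O(\eta)$. The values $\theta=0$ and $\theta=\theta_0$ give outputs at least a constant apart, while any two outputs differ by less than $q/(sM)$. ∎

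For a rational matrix $X\in\mathbb Q^{n\times n}$, let $\mathrm{den}(X)$ be the index of $\{v\in\mathbb Z^n:Xv\in\mathbb Z^n\}$ in $\mathbb Z^n$.

**Lemma 4.** Given invertible $W_o,W_c\in\mathbb Q^{n\times n}$, there is $c_1>0$ such that

$$
\mathrm{den}(sW_oF^jW_c)\ge d^j/(c_1s)^n
$$

for all positive integers $s$ and $j$.

*Proof:* Let $X=sW_oF^jW_c$. By the Smith form, $X=U_1\Sigma U_2$ with $U_1,U_2$ unimodular and $\Sigma$ rational and diagonal. Then $\mathrm{den}(X)$ is the product of the denominators in $\Sigma$. By the Cauchy–Binet formula, it is a common denominator of all minors of $X$.

Let $c_1$ be the product of a common denominator of $W_o^{-1}$ and one of $W_c^{-1}$. Then $(c_1s)^n\,\mathrm{den}(X)$ is a common denominator of all minors of $F^j$, and hence of its characteristic polynomial.

The least common denominator of any monic rational polynomial is given in terms of its roots by (1). This is Gauss's lemma over the algebraic closures of the $\mathfrak p$-adic fields; see also [11]. For the roots $\lambda_i^j$, it gives $d^j$. ∎

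The next lemma is the central estimate. Points of $\mathbb R^{2N}$ are written $[v;\xi]$ with $v,\xi\in\mathbb R^N$. In the application, $v$ collects inputs, $\xi$ collects outputs, and $\rho$ measures the implementation error.

**Lemma 5.** Let $\phi,\rho:\mathbb R^{2N}\to\mathbb R^N$ be linear, let $\Delta$ be a positive integer, and let $a,b\ge1$. Suppose that

1. $\rho(\mathbb Z^{2N})\subset\Delta^{-1}\mathbb Z^N$;
2. $\phi$ maps $\ker\rho$ bijectively onto $\mathbb R^N$, and the lattice $\mathcal E=\phi(\mathbb Z^{2N}\cap\ker\rho)$ contains $\Delta\mathbb Z^N$ and has covolume $V$;
3. $\gamma:=8Nb\Delta\le\min\{q,a/\Delta\}$.

Let $A$ be an integer matrix. Let $\mathcal X\subset\mathbb Z^{2N}$ be such that every difference $\delta=[v;\xi]$ of two of its points satisfies

$$
\|\phi(\delta)\|\le a,\qquad\|\rho(\delta)\|\le b,\qquad\xi\equiv Av\pmod q.
$$

Then $|\mathcal X|\le(8Na)^N/V$.

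*Proof:* Translate $\mathcal X$ so that it contains $0$. Let $\Lambda$ be the group it generates, $\mathcal U$ its real span, and $\bar\Lambda=\mathbb Z^{2N}\cap\mathcal U$. Put $r=\dim\mathcal U$ and $r_+=\max\{r-N,0\}$.

Let $\Lambda_0$ and $\bar\Lambda_0$ be the subgroups of $\Lambda$ and $\bar\Lambda$ on which $v=0$. The rank of $\bar\Lambda_0$ is at least $r_+$. The congruence holds on all of $\Lambda$, so $\Lambda_0\subset q\bar\Lambda_0$. Since $\bar\Lambda_0/\Lambda_0$ embeds in $\bar\Lambda/\Lambda$, there are at least $q^{r_+}$ cosets of $\Lambda$ in $\bar\Lambda$.

Each coset has a representative in the parallelepiped spanned by $r$ independent points of $\mathcal X$. The translates of $\mathcal X$ by these representatives are disjoint. As $r+1\le3N$, they lie in

$$
\mathcal Y=\{\delta\in\bar\Lambda:\|\phi(\delta)\|\le3Na,\ \|\rho(\delta)\|\le3Nb\}.
$$

Hence $q^{r_+}|\mathcal X|\le|\mathcal Y|$.

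To count $\mathcal Y$, write $\dim(\mathcal U\cap\ker\rho)=N-f$ with $f\ge0$. Then $\rho(\mathcal U)$ has dimension $r-N+f\le r_++f$, and its points are determined by that many coordinates. On $\mathcal Y$, each coordinate of $\rho$ takes at most $6Nb\Delta+1\le\gamma$ values. So $\rho$ takes at most $\gamma^{r_++f}$ values on $\mathcal Y$.

Fix one value. The map $\phi$ is injective on the corresponding fiber of $\mathcal Y$. Its image lies in a single translate of $\mathcal E$, and in an affine subspace of dimension $N-f$. Choose $f$ coordinate directions complementary to that subspace, and shift the image along each of them by $0,\Delta,\dots,\lfloor a/\Delta\rfloor\Delta$. This gives at least $(a/\Delta)^f$ disjoint copies, all in the same translate of $\mathcal E$ and in one cube of side $6Na+a$.

A half-open cube of side $\Delta$ contains exactly $\Delta^N/V$ points of that translate. The large cube therefore contains at most $(6Na+a+\Delta)^N/V\le(8Na)^N/V$ of them. Altogether,

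$$
|\mathcal X|\le\Big(\frac\gamma q\Big)^{r_+}\Big(\frac{\gamma\Delta}a\Big)^f\frac{(8Na)^N}V\le\frac{(8Na)^N}V.\qquad∎
$$

**Theorem 3.** Let $0\le R<\log d$. There is a constant $C$, depending only on the controller and $R$, such that for all sufficiently small $\eta$, every implementation with accuracy $\eta$ and rate at most $R$ satisfies

$$
q\ge\eta^{-2}\big(\log(1/\eta)\big)^{-C}.
$$

*Proof:* Fix $R_1\in(R,\log d)$ and $\kappa>\max\{1,n/(\log d-R_1)\}$. Put

$$
\ell=\lceil\log(1/\eta)\rceil,\qquad k=\lceil\kappa\log\ell\rceil,\qquad N=n\ell.
$$

As $\eta\to0$, we have $k\to\infty$, while the $k$-th power of any constant is bounded by a power of $\log(1/\eta)$. Lemma 3 gives $q\ge c_0^2s/\eta$. It therefore suffices to derive a contradiction from

$$
s\,\eta\,C_*^k\le1,\tag{7}
$$

where the constant $C_*\ge1$ is specified in Step 3.

*Step 1: Test inputs.* Let $W_o$ consist of $n$ independent rows of $[H;HF;\dots;HF^{n-1}]$, and $W_c$ of $n$ independent columns of $[F^{n-1}G,\dots,FG,G]$. Divide time into blocks of length $k\ge2n$. In block $i$, which starts at time $ik$, proceed as follows.

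- For $n$ steps, apply $y=0$. Collect in $\xi_i\in\mathbb Z^n$ the entries of $\bar u$ that correspond to the rows of $W_o$.
- For the next $n$ steps, set the entries of $y$ that correspond to the columns of $W_c$ to $v_i/M$, with $v_i\in\mathbb Z^n$. Set the other entries to zero.
- For the rest of the block, apply $y=0$.

With $\Psi=W_oF^{k-2n}W_c$ and $L=W_c^{-1}F^{2n}W_o^{-1}$, define

$$
\phi_i=v_i+L\xi_i/s,\qquad\rho_i=\xi_{i+1}-s\Psi\phi_i.\tag{8}
$$

Let $C_1=2(1+\|F\|)$, $a=\lfloor M/C_1^k\rfloor$, and $b=sM\eta C_1^k$. By Lemma 3, $a,b\ge1$ for small $\eta$. A *test run* is a run with $\phi_i\in[0,a)^n$ for every $i$. Since $\xi_i$ is determined before $v_i$ is applied, there are exactly $a^n$ choices of $v_i$ in each block.

We claim that every test run keeps $\|x\|,\|y\|\le1$, even when $F$ is unstable. As long as these bounds hold, Definition 2 gives

$$
\frac{\xi_i}{sM}=W_ox(ik)+O(\eta),\qquad
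\frac{v_i}M=\frac{\phi_i}M-W_c^{-1}F^{2n}x(ik)+O(\eta).
$$

During the first $2n$ steps of the block, $x$ and $y$ are thus $O(\|x(ik)\|+a/M+\eta)$. So there is a constant $\alpha\in(0,1]$ such that, for small $\eta$, the bounds persist through these steps whenever $\|x(ik)\|\le\alpha$.

The input cancels the old state, leaving $x(ik+2n)=W_c\phi_i/M+O(\eta)$. Hence, for $2n\le j\le k$,

$$
x(ik+j)=F^{j-2n}W_c\phi_i/M+O\big(\eta(1+\|F\|)^k\big).
$$

This is $O(2^{-k}+\eta C_1^k)$, which is at most $\alpha$ for small $\eta$. The claim follows by induction from $x(0)=0$. Taking $j=k$ also gives $\rho_i=O(sM\eta(1+\|F\|)^k)$, so that $\|\rho_i\|\le b/2$ for small $\eta$.

*Step 2: Runs with the same messages.* The intervals $[jk\ell+n,(j+1)k\ell+n)$, $j\ge0$, partition the times $t\ge n$. Since the rate is less than $R_1$, on one of them we have $\sum_t\log|\mathcal W_t|\le R_1k\ell$.

Fix a test run in the blocks before block $j\ell$, and renumber so that this becomes block $0$. This fixes $\xi_0$ and all messages before the chosen interval. There remain $a^N$ choices of $v=[v_0;\dots;v_{\ell-1}]$. Each determines $\xi=[\xi_1;\dots;\xi_\ell]$ and the messages in the interval.

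Let $\mathcal X$ be the set of points $[v;\xi]$ that produce the most frequent message sequence. Then

$$
|\mathcal X|\ge a^N2^{-R_1k\ell}.\tag{9}
$$

Define linear maps $\phi,\rho$ by stacking (8) for $0\le i<\ell$, with $\xi_0$ replaced by $0$. Differences of points of $\mathcal X$ have $\|\phi\|\le a$ and $\|\rho\|\le b$ by Step 1. By (3), they satisfy $\xi\equiv Av\pmod q$ for one integer matrix $A$.

*Step 3: Counting.* We check the hypotheses of Lemma 5. The matrices $\Psi$, $\Psi L$, and $L\Psi$ have a common denominator $\Delta\le C_2^k$, with $C_2\ge1$ a constant. Hypothesis 1 holds because

$$
\rho_i=\xi_{i+1}-\Psi L\xi_i-s\Psi v_i.
$$

On $\ker\rho$, we have $\xi_{i+1}=s\Psi\phi_i$ and $v_i=\phi_i-L\Psi\phi_{i-1}$, with $\phi_{-1}=0$. These formulas parametrize $\ker\rho$ by $\phi$, and give an integer point whenever $\phi\in\Delta\mathbb Z^N$. This is hypothesis 2.

For hypothesis 3, Lemma 3 gives $\gamma/q\le8N\eta(C_1C_2)^k/c_0$, which tends to zero. Using $a\ge M/(2C_1^k)$ and $N\le n2^k$, we also have

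$$
\gamma\Delta/a\le16Ns\eta(C_1C_2)^{2k}\le s\eta C_*^k\le1,\qquad C_*:=32n(C_1C_2)^2.
$$

It remains to estimate $V$. The map $\phi\mapsto v$ on $\ker\rho$ is triangular with unit diagonal. So $V$ is the index in $\mathbb Z^N$ of the group of those $v$ whose point in $\ker\rho$ has integer $\xi$. If only $v_0$ is nonzero, then $\Psi L=W_oF^kW_o^{-1}$ gives $\xi_\ell=sW_oF^{k\ell-2n}W_cv_0$. By Lemma 4,

$$
V\ge\mathrm{den}(sW_oF^{k\ell-2n}W_c)\ge d^{k\ell-2n}/(c_1s)^n.
$$

Combine this with Lemma 5 and (9), take logarithms, and divide by $k\ell$:

$$
\log d-R_1\le\frac{n\log(8n\ell)}k+\frac{n\log(c_1s)+2n\log d}{k\ell}.
$$

By (7), $\log s\le\ell$. The right-hand side therefore tends to $n/\kappa$ as $\eta\to0$, which contradicts the choice of $\kappa$. ∎

### D. Modulus as a Function of the Rate

Intermittent return of the output, in the spirit of [5], nearly attains the bound of Theorem 3.

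**Proposition 2.** For every $R>0$, $q^*(\eta,R)=O(\eta^{-2}\log(1/\eta))$ as $\eta\to0$.

*Proof:* By observability, there are matrices $L_u,L_y$ such that unperturbed trajectories satisfy

$$
x(t)=L_u\,\mathrm{col}\{u(\tau)\}_{\tau=t-n}^{t-1}+L_y\,\mathrm{col}\{y(\tau)\}_{\tau=t-n}^{t-1}.\tag{10}
$$

Take a period $k\ge n$, and let $s=kM$ and $q=2sM\lceil\|H\|+\|J\|+2\rceil$. The actuator returns $w(t)=\lceil\bar u(t)/s\rfloor$ in the last $n$ steps of each period, and nothing otherwise.

Set $x(0)=0$. At positive multiples of $k$, define $x(t)$ by (10), with $w/M$ and $\bar y/M$ in place of $u$ and $y$. At other times, let $x(t)=Fx(t-1)+G\bar y(t-1)/M$. Then $s(MHx(t)+J\bar y(t))$ is a linear combination of $O(k)$ entries of $w$ and $\bar y$. Round its coefficients to integers, and use the result as the right-hand side of (3).

While $\|x\|,\|y\|\le1$, these entries are $O(M)$, so the rounding changes the value by $O(kM)=O(s)$. For large $M$, the output does not wrap around, and $e_u=O(1/M)$. The returned values $w/M$ are then within $O(1/M)$ of $Hx+J\bar y/M$. By (10), $e_x=O(1/M)$ at the ends of the periods, as it is within them.

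None of these constants depends on $k$, so $M=O(1/\eta)$ gives accuracy $\eta$. The rate is $O(\log M)/k$, which is at most $R$ for some $k=O(\log M)$. Finally, $q=O(kM^2)$. ∎

The results combine into the main theorem.

**Theorem 4.** Let (2) be a fixed minimal controller with rational matrices, and consider the implementations of Definition 1. For each $R\ge0$, there is a constant $C$ such that the following holds for all sufficiently small $\eta$.

1. If $R\ge\log d$, then $\ (C\eta)^{-1}\le q^*(\eta,R)\le C\eta^{-1}$.
2. If $0<R<\log d$, then $\ \eta^{-2}(\log\frac1\eta)^{-C}\le q^*(\eta,R)\le C\eta^{-2}\log\frac1\eta$.

The lower bound in 2 also holds for $R=0$ when $d>1$.

*Proof:* Part 1 follows from Lemma 3 and Theorem 1, since any $d$ consecutive integers include one coprime to $d$. The rest is Theorem 3 and Proposition 2. ∎

**Remark 1.** The case $R=0$ makes the need for an integer state matrix quantitative. Without a return link, a modulus $O(1/\eta)$ is possible if and only if $\chi$ has integer coefficients. Otherwise, neither a higher order nor time variation brings the exponent below 2.

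**Remark 2.** The lower bound concerns implementations that are accurate on all bounded signals. It does not apply to a redesign for one known plant, as in [7]. It is also asymptotic, and its constant $C$ grows as $R$ approaches $\log d$.

## IV. Examples

For $x(t+1)=x(t)/2+y(t)$ and $u=x$, we have $d=2$ and $s=1$. With $q$ odd, (5) becomes

$$
\mathbf z(t+1)=\tfrac{q+1}2\big(\mathbf z(t)-w(t)\big)+\mathbf y(t),
$$

where $w(t)$ is the parity of the decrypted output. One public bit per step gives $q=O(1/\eta)$, whereas $0.99$ bits per step force $q\ge\eta^{-2+o(1)}$. For a pole at $0.9$ the threshold is $\log10$, and for a pole at $2$ it is zero.

Next, take the seventh-order controller of the three-inertia system in [2, Sec. IV], and regard its printed coefficients as exact. Then

$$
\begin{aligned}
\chi(\lambda)={}&\lambda^7-2.8114\lambda^6+3.4425\lambda^5-2.6108\lambda^4\\
&+1.3812\lambda^3-0.4673\lambda^2+0.0794\lambda-0.0069,
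\end{aligned}
$$

so $d=10^4$. With a modulus coprime to $10$, the actuator returns $\bar u(t)\bmod10^4$ in the clear. This is about $13.3$ bits per step, at every accuracy and security level. For the parameters used in [2], the returned ciphertext has $250\times48=12{,}000$ bits, or $48$ bits if its random part is generated from a shared seed.

## V. Conclusion

For a fixed minimal rational controller, in the additively homomorphic model of Section II, the return link has a threshold at $\log d$ bits per step. At the threshold, a time-invariant controller of the original order attains the optimal order of the modulus, and re-encryption can be replaced by public digits. Below it, the word length asymptotically at least doubles. The exact logarithmic factor below the threshold remains to be found, as do the corresponding results for irrational controllers and for sensors and actuators with time-varying scales.
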